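# Estimating the hidden smoothness of layered Gaussian random fields from data on a curve tangent to the layers

Claude

*Autonomous unpublished manuscript*

**Abstract:** A layered Gaussian random field has smoothness $\nu$ across its layers and a larger smoothness $\mu=\rho\nu$ along them. For a layered Matérn model with $\rho>4/3$, we show that $\mu$ cannot be estimated consistently from finitely many disjoint transects that cut the layers transversally. In contrast, one smooth curve that touches a layer, and has only nondegenerate tangencies, suffices. From $n$ stratified sites on such a curve, $\mu$ is estimated at the rate $n^{-\alpha(\rho)+\varepsilon}$ for any $\varepsilon>0$, where $\alpha(\rho)=|\rho-2|/\{2\max(1,\rho-1)\}$. This holds over a nonparametric class of smoothly deformed, asymptotically operator-scaling fields with unknown layers. The exponent is minimax, and at $\rho=2$ the risk is logarithmic. For stationary planar fields in the class, one closed curve of nonvanishing curvature determines the spectral density up to a factor tending to one at infinity. This is enough for asymptotically optimal kriging in any bounded region.

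**MSC2020 subject classifications:** Primary 62M30; secondary 62G20, 60G30.

**Keywords and phrases:** Curved line transect sampling, fixed-domain asymptotics, irregularly spaced data, minimax rate, operator scaling, smoothness estimation.

## 1. Introduction

Let $d\ge2$, and let $Z(x,y)$, $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, be a centered stationary Gaussian random field with covariance function

$$K_{\nu,\rho}(x,y)=\frac1{\Gamma(\nu)}\int_0^\infty\exp\Big(-\frac{\|x\|^2}{4u^{1/\rho}}-\frac{y^2}{4u}-u\Big)u^{\nu-1}\,du.\tag{1}$$

When $\rho=1$, this is the isotropic Matérn covariance function. When $\rho>1$, the field is still Matérn with smoothness $\nu$ on the $y$-axis, but it has smoothness $\mu=\rho\nu$ on each hyperplane $y=\text{constant}$. We call these hyperplanes *layers*. Such behavior is used to model stratified media and space-time processes; cf. [1, 17]. This article studies the nonstationary fields

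$$X(\mathbf p)=m(\mathbf p)+\sigma(\mathbf p)Z(F(\mathbf p)),\qquad\mathbf p\in\mathbb R^d.\tag{2}$$

Here $m$ and $\sigma>0$ are unknown smooth functions, $F$ is an unknown diffeomorphism, and $Z$ belongs to a nonparametric class containing (1). One realization of $X$ is observed at $n$ sites on a fixed curve $\gamma$.

Wen, Sun and Loh [18], building on Loh [12], estimate the smoothness of a nonstationary field from such data when it is the same in every direction. Their rate is $n^{-1/3}$ for stratified sites and $n^{-1/2}$ for smoothly spaced ones. Their larger aim is a theoretical basis for curved line transect sampling, and their theorems show that a curve can do the work of a line. We ask what a curve can reveal that a line cannot. Define

$$\alpha(\rho)=\begin{cases}(2-\rho)/2,&1<\rho\le2,\\ (\rho-2)/(2\rho-2),&\rho\ge2.\end{cases}\tag{3}$$

The results are as follows.

1. On finitely many disjoint curves that are nowhere tangent to the layers, the models (1) with fixed $\nu$ and $\rho>4/3$ all have equivalent laws (Theorem 5). In this sense $\mu$ is hidden.
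2. If $\gamma$ touches a layer and its tangencies are nondegenerate, then $\mu$ and $\rho$ can be estimated from stratified sites at the rate $n^{-\alpha(\rho)+\varepsilon}$ (Theorem 3). The estimator uses bounds on $(\nu,\rho)$, but not the curve, the layers or the shape of the covariance function.
3. For sites separated by a multiple of $1/n$, no estimator improves on $n^{-\alpha(\rho)}\log^{-2}n$, even if $\rho$ is the only unknown (Theorem 4). At $\rho=2$, the scaling of the heat equation, the minimax risk lies between constant multiples of $\log^{-2}n$ and $(\log\log n)^2/\log n$.
4. For two stationary planar fields in the class, either their laws on a closed curve of nonvanishing curvature are orthogonal, or the ratio of their spectral densities tends to one at infinity (Theorem 6).

The exponent (3) has a geometric explanation. Near a tangency, the curve has chords of every small length $\delta$ with both ends in one layer. Viewed as a function of the midpoint and the length of a chord, the covariance has a ridge along these chords, of length $\delta$ and width $\delta^{\rho-1}$. For $\rho<2$, the ridge records a stretch of unusually smooth data. For $\rho>2$, it records an approximate mirror symmetry between the two sides of the tangency. In both cases the effective sample size is the aspect ratio of the ridge. This equals $n^{2\alpha(\rho)}$ when the shorter side is $1/n$.

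Davies and Hall [8] showed that the line transects of a stationary surface share one fractal dimension, except possibly in a single direction. Bonami and Estrade [4] and Biermé and Richard [2] overcame a related obstruction by Radon transforms, which require data on a region. The estimators of operator-scaling exponents in [11, 15] use two-dimensional grids. The recent general theory of Castruccio [6, 7] treats identification and efficient estimation on full-dimensional domains, and excludes smoothness that depends on direction. We know of no earlier rate for estimating $\mu$ from a curve. Higher-order differences on a curve are taken from [12, 18], and their use for smoothness estimation goes back to [9].

Section 2 gives the assumptions and describes the ridge. Section 3 constructs the estimators, Section 4 gives the lower bounds, and Section 5 treats closed curves. All proofs are in Appendices A to F.

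## 2. Some preliminary results

Fix $0<\nu_-<\nu_+$ and $1<\rho_-<2<\rho_+$, and let $(\nu,\rho)\in[\nu_-,\nu_+]\times[\rho_-,\rho_+]$. Put

$$\kappa=\rho-1,\qquad\theta=|\rho-2|/2,\qquad q=2\mu+d-1+\rho.$$

For $z=(x,y)$, write $r\circ z=(rx,r^\rho y)$ and $|z|_\rho=\|x\|+|y|^{1/\rho}$. The same notation applies to frequencies $\omega=(\xi,\eta)$. For a multi-index $a$, let $[a]=a_1+\dots+a_{d-1}+\rho a_d$.

**Condition 1.** $Z$ is centered, stationary and Gaussian, with covariance function $K$ and even spectral density $f$ satisfying

$$f(\omega)\ge c(1+|\omega|_\rho)^{-q},\qquad|\partial^af(\omega)|\le C_a(1+|\omega|_\rho)^{-q-[a]}\quad\forall a.$$

For the integers $0\le k<\rho/2$, there are smooth functions $f_k$ on $\mathbb R^d\setminus\{0\}$ with $f_k(r\circ\omega)=r^{-q-k}f_k(\omega)$ such that, for all $a$ and $\omega\ne0$,

$$|\partial^af_k(\omega)|\le C_a|\omega|_\rho^{-q-k-[a]},\qquad\Big|\partial^a\Big(f-\sum_kf_k\Big)(\omega)\Big|\le C_a|\omega|_\rho^{-q-\rho/2-[a]}.\qquad\square$$

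In particular, $f_0\ge c|\omega|_\rho^{-q}$ and $f/f_0\to1$ at infinity. No parametric form is imposed on $f_0$.

**Proposition 1.** *The covariance functions (1) satisfy Condition 1, uniformly in $(\nu,\rho)$.*

Let $\gamma:[0,1]\to\mathbb R^d$ and $z(t)=(x(t),y(t))=F(\gamma(t))$. Writing $m(t),\sigma(t)$ for $m(\gamma(t)),\sigma(\gamma(t))$, the observed process is

$$Y(t)=m(t)+\sigma(t)Z(z(t)).$$

A *tangency* is a zero of $y'$.

**Condition 2.** For every $k\ge0$, the $k$th derivatives of $m,\sigma,x,y$ are bounded by $C_k$. Moreover $\sigma\ge c$, $\|z'\|\ge c$ and $|y'|+|y''|\ge c$. □

**Condition 3.** A known compact interval $I\subset(0,1)$ of positive length contains a tangency. □

Let $\mathcal P$ be the class of models satisfying Conditions 1 to 3 with given constants. In Sections 2 and 3 and their proofs, all bounds are uniform over $\mathcal P$ and over the designs. The symbols $c,C$ denote positive constants, and $L_n$ denotes a power of $\log n$. They may change at each appearance. We fix the integers

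$$A_0=\lceil2\rho_+\nu_++\rho_+\rceil,\qquad N=\Big\lceil\frac{\rho_+}{\rho_--1}\Big\rceil,\qquad A=A_0+N,\qquad\ell=\lceil\rho_+A_0\rceil,$$

and an integer $J\ge2A+2$. We also fix $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$.

Let $t_*$ be a tangency at distance at least $c$ from $0$ and $1$. We use the coordinates $v=(s+t)/2$ and $\Delta=s-t$. The function $\{y(s)-y(t)\}/\Delta$ is smooth and even in $\Delta$. At $(t_*,0)$ it vanishes and has $v$-derivative $y''(t_*)\ne0$. Its zero set near that point is therefore a graph $v=\zeta(\Delta)$, where $\zeta$ is smooth and even and $\zeta(0)=t_*$.

For small $\delta>0$, put

$$e=\delta^\kappa,\qquad h=\delta\wedge e,\qquad\bar h=\delta\vee e.$$

Then $\delta^\theta=(h/\bar h)^{1/2}=h^{\alpha(\rho)}$. Define

$$R(v,\Delta)=(\partial_s\partial_t)^\ell\,\mathbb E\{Y(s)Y(t)\},\qquad R_\delta(u,\tau)=\delta^{-2\mu}h^{2\ell}R\big(\zeta(\delta\tau)+eu,\delta\tau\big)$$

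for $1\le\tau\le2$ and $|eu|\le c_1$, where $c_1$ is a small constant. A family of functions $g(u,\tau)$ is *bounded in* $\mathcal S^A$ if $|\partial_\tau^i\partial_u^jg|\le C_{ij}(1+|u|)^{A-j}$ on their domains for all $i,j$.

**Proposition 2.** *Suppose Conditions 1 and 2 hold. Then*

$$R_\delta=\sum_{k<N}\bar h^k\Phi_k+\delta^\theta\Psi_\delta,\tag{4}$$

*where the $\Phi_k$ are defined on $\mathbb R\times[1,2]$ and do not depend on $\delta$, and $\Phi_k,\Psi_\delta$ are bounded in $\mathcal S^A$. For each model, including those with $\rho=2$, $R_\delta\to\Phi_0$ locally uniformly as $\delta\to0$. For $j\in\{J,J+1\}$, the function*

$$\Theta_j(a)=\Big\|\chi(\tau-\tfrac32)\sum_{k<N}a^k\partial_u^j\Phi_k\Big\|_{L^2(\mathbb R\times[1,2])}$$

*satisfies $\Theta_j(0)\ge c$.*

Since $\Theta_j^2$ is a polynomial with bounded coefficients, $\Theta_j$ is smooth and bounded below on a fixed neighborhood of $0$.

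## 3. Stratified design

As in [18], the data are $Y(t_1),\dots,Y(t_n)$, where the $t_i\in[(i-1)/n,i/n)$ are known and nonrandom. We retain every second site, so consecutive retained sites are between $1/n$ and $3/n$ apart.

### 3.1. Higher-order cross variations

We first locate a tangency. Split the retained sites into consecutive groups of $\ell+1$, discarding any remainder. Let $D_i$ be $n^{-\ell}$ times the $\ell$th divided difference of $Y$ on the $i$th group. For $t\in n^{-1}\mathbb Z\cap[0,1]$, let $Q(t)$ be the largest $|D_i|$ among the $\lceil\log n\rceil$ groups nearest to $t$. Let $\hat t$ minimize $Q$ over the grid points in $I$. For $b\ge0$, put

$$r_b=\max\{n^{-1},\ n^{-2/\rho},\ (b/n)^{1/\rho}\}.$$

**Lemma 1.** *Suppose Conditions 1 to 3 hold. With probability $1-O(n^{-2})$,*

$$L_n^{-1}\le Q(t)/r_{|y'(t)|}^{\,\mu}\le L_n\quad\text{at every grid point},\tag{5}$$

*and there is a tangency $t_*$ with*

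$$|\hat t-t_*|\le L_nn^{-(\kappa\wedge1)}.\tag{6}$$

The mean of a quadratic variation depends on the local pattern of the sites, through a covariance function whose shape is unknown here. We avoid this by multiplying differences at separated positions, where the covariance is smooth.

Let $M=5\ell+J+6$. Let $U(t)$ be the $\ell$th derivative at $t$ of the polynomial that interpolates $Y$ at the $M$ retained sites nearest to $t$. Given $\delta,w>0$, $1\le T\le n$ and a polynomial $p$, put

$$\tau=\Delta/\delta,\qquad\varsigma=\{v-p(\tau)\}/(wT).$$

Call $\{1\le\tau\le2,\ |\varsigma|\le\frac12\}$ the *box* of $p$. For $k\in\mathbb Z^2$, let

$$\psi_{p,k}=(\delta wT)^{-1/2}\chi(\tau-\tfrac32)\chi(\varsigma)\exp\{2\pi\mathrm i(k_1\tau+k_2\varsigma)\}.$$

The *cross variation* of order $j\in\{J,J+1\}$ is

$$S_j(\delta,w,T)=\max_p\Big\{\sum_{\|k\|_\infty\le T^{1+1/J}}\Big|\iint U(s)U(t)\,\partial_v^j\psi_{p,k}\,ds\,dt\Big|^2\Big\}^{1/2}.\tag{7}$$

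The maximum is over polynomials of degree at most $\lceil\rho_+\rceil$ with coefficients in $n^{-1}\mathbb Z$ and $\sup_{[1,2]}|p-\hat t|\le\delta/8$. Its purpose is to align the box with the unknown ridge.

**Theorem 1.** *Suppose Conditions 1 to 3 hold, and let $\mathcal T_n$ be a nonrandom set of at most $n^C$ triples $(\delta,w,T)$. Put*

$$\beta_j=2\mu-2\ell(1\vee\kappa)-j\kappa+\rho/2.$$

*With probability $1-O(n^{-2})$, every triple in $\mathcal T_n$ for which*

$$T\ge\log n,\quad T^{-1/(4J)}\le\frac we\le T^{1/(4J)},\quad\frac{T^3}n\le h\le\bar h\le T^{-3},\quad|\hat t-t_*|\le\frac{\bar h}{16}\tag{8}$$

*satisfies, for $j\in\{J,J+1\}$,*

$$\delta^{-\beta_j}S_j(\delta,w,T)=\Theta_j(\bar h)+O\big\{T^{-J/4}+L_nT^5(nh)^{2\ell}\delta^\theta\big\}.\tag{9}$$

### 3.2. Estimating the smoothness parameters

All estimators below are truncated to the known parameter ranges, and are set arbitrarily within them if a formula is undefined.

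Let $\lambda_n=\exp\{(\log\log n)^2\}$, which eventually exceeds every $L_n$. Define

$$W(\delta)=\frac{S_J(\delta,\ n^{-1}\log^4n,\ \log n)}{n^{2\ell+J}(\delta/n)^{1/2}\max_{|t-\hat t|\le\delta}Q(t)^2}.$$

Let $\tilde\delta$ be the largest power of $2$ in $[\lambda_n/n,\,n^{-1/\rho_+}]$ with $W(\delta)\ge1/\lambda_n$. If there is none, let $\tilde\delta=\lambda_n/n$. The preliminary estimators are

$$\tilde\nu=-\frac{\log\max Q}{\log n},\qquad\tilde\rho=\frac{\log Q(\hat t)}{\log\max Q}+\frac{\log n}{\log(1/\tilde\delta)}-1,$$

with $\tilde\rho$ rounded to a multiple of $1/n$.

**Theorem 2.** *Suppose Conditions 1 to 3 hold. With probability $1-O(n^{-2})$,*

$$|\tilde\nu-\nu|+|\tilde\rho-\rho|\le C(\log\log n)^2/\log n.$$

Now fix a small $\varepsilon>0$. Put $\varepsilon_1=\varepsilon/(20\ell+20)$ and $T=n^{\varepsilon_1}$, and take $J\ge2/\varepsilon_1$. If $\alpha(\tilde\rho)\le3\varepsilon/4$, set $\hat\rho=\tilde\rho$ and $\hat\mu=\tilde\rho\tilde\nu$. Otherwise let $\tilde\kappa=\tilde\rho-1$ and, for $i=0,\dots,N$,

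$$\delta_i=2^i(T^4/n)^{1/(1\vee\tilde\kappa)},\qquad S_{j,i}=S_j(\delta_i,\delta_i^{\tilde\kappa},T),\qquad\hat e_i=S_{J,i}/S_{J+1,i}.$$

Thus $\hat e_i$ measures the width of the ridge at length $\delta_i$. We remove the bias due to nonstationarity by Richardson extrapolation. Let $o_i=\delta_i$ if $\tilde\rho>2$, and $o_i=\hat e_i$ if $\tilde\rho<2$. For a positive sequence $(g_i)$, define

$$\operatorname{sl}(g_i)=\frac{\sum_ia_i\log g_i}{\sum_ia_i\log\delta_i},\qquad a_i=\prod_{k\ne i}(o_i-o_k)^{-1}.$$

The final estimators are given by $\hat\kappa=\operatorname{sl}(\hat e_i)$ and

$$\hat\rho=1+\hat\kappa,\qquad\hat\mu=\tfrac12\big\{\operatorname{sl}(S_{J,i})+2\ell(1\vee\hat\kappa)+J\hat\kappa-\hat\rho/2\big\}.$$

**Theorem 3.** *For every sufficiently small $\varepsilon>0$, uniformly over $\mathcal P$ and over stratified designs,*

$$\mathbb E\big(|\hat\mu-\mu|+|\hat\rho-\rho|\big)\le Cn^{-\alpha(\rho)+\varepsilon}.$$

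*Moreover $\hat\mu\to\mu$ and $\hat\rho\to\rho$ almost surely for every model in $\mathcal P$, including those with $\rho=2$.*

The theorem extends to i.i.d. sites that are independent of the field and have a density bounded below. Indeed, Section 4 of [18] extracts from them a stratified design of size $\lfloor n/\log^2n\rfloor$ with probability $1-O(n^{-2})$, and the logarithm is absorbed by decreasing $\varepsilon$.

## 4. Lower bounds

In this section $Z$ has covariance function (1), and $\nu,m,\sigma,F$ are fixed and known. Curves are compact, smooth and embedded, and may be arcs or loops. Constants may depend on the curves.

**Theorem 4.** *Let $\gamma$ satisfy Condition 2 and have no tangency at an endpoint. Let the sites be at mutual distances at least $c/n$. For every $\rho_0>1$ there is $c_0>0$ such that, with $\varepsilon_n=c_0n^{-\alpha(\rho_0)}\log^{-2}n$ and $n$ large,*

$$\inf_{\check\rho}\ \max_{\rho\in\{\rho_0,\ \rho_0+\varepsilon_n\}}\mathbb E_\rho|\check\rho-\rho|\ge\varepsilon_n/8,$$

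*where the infimum is over all estimators. The same bound, multiplied by $\nu$, holds for $\mu$.*

Equally spaced sites are both stratified and separated. Hence Theorems 3 and 4 identify $\alpha(\rho)$ as the local minimax exponent. The unknown layers, mean, variance and spectral shape do not change it.

**Theorem 5.** *Let $G$ be a finite union of disjoint arcs, none of which has a tangency. The laws of $\{X(\mathbf p):\mathbf p\in G\}$ for $\rho\in(4/3,\infty)$ are mutually equivalent. Consequently neither $\rho$ nor $\mu$ has a consistent estimator based on observations in $G$.*

## 5. Closed curves

Every closed curve has a tangency, at the maximum of $y$. Parametrizing two laps by $[0,1]$ and repeating the data gives Condition 3 with $I=[\frac14,\frac34]$. This is allowed because Section 3 does not require $\gamma$ to be injective.

Now let $d=2$ and $X(\mathbf p)=Z(O\mathbf p)$, where $O$ is an unknown rotation. If $\gamma$ has nonvanishing curvature, then Condition 2 holds uniformly in $O$. Thus one circle, however small, gives the rate of Theorem 3 for every orientation of the layers. On the other hand, any finite set of disjoint straight transects falls under Theorem 5 for all but finitely many orientations.

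A circle in fact determines much more than the two exponents.

**Theorem 6.** *For $i=1,2$, let $X_i(\mathbf p)=Z_i(O_i\mathbf p)$ on $\mathbb R^2$, where $O_i$ is a rotation and $Z_i$ satisfies Condition 1 with some $\nu_i>0$ and $\rho_i>1$. Let $\gamma$ be a smooth simple closed curve with nonvanishing curvature. Suppose that the laws of $X_1$ and $X_2$ on $\gamma$ are not orthogonal. Then:*

*(a) The two fields have the same $\nu$, the same $\rho$ and the same layers. The ratio of their spectral densities tends to $1$ as $\|\omega\|\to\infty$.*

*(b) Let $\mathbf p_1,\mathbf p_2,\dots$ be distinct and dense in a bounded set $D\subset\mathbb R^2$. Predict $X_1(\mathbf p)$ from $X_1(\mathbf p_1),\dots,X_1(\mathbf p_n)$ using the kriging weights of $X_2$. The ratio of the resulting mean squared error to the optimal one tends to $1$, uniformly over $\mathbf p\in D\setminus\{\mathbf p_1,\dots,\mathbf p_n\}$.*

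The passage from (a) to (b) is due to Stein [16].

The gap between the factors $n^\varepsilon$ and $\log^{-2}n$ is left open, as is the exact logarithmic rate at $\rho=2$. We do not treat degenerate tangencies, corners or intersecting transects. The estimator is built to attain the exponent, and we make no claim about its accuracy at moderate sample sizes.

## Appendix A: Lemmas 2 and 3

For $b\ge0$ and $r>0$, let $l_b(r)=\min\{r,r^{\rho/2},r^\rho/b\}$. Then $l_b(r_b)=1/n$, and

$$(r'/r)^{1/2}\le l_b(r')/l_b(r)\le(r'/r)^\rho\qquad\text{for }r'\ge r.\tag{10}$$

Note that $\ell\ge2\mu+2$. Fix an even $\varphi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$.

**Lemma 2.** *Suppose Conditions 1 and 2 hold.*

*(a) We have $\operatorname{Cov}\{Y(s),Y(t)\}=\sum_r\tilde K_r(s,t)$, summed over $r=1,\frac12,\frac14,\dots$. If $|y'(s)|,|y'(t)|\le Cb$, then for all $i,j,B$,*

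$$|\partial_s^i\partial_t^j\tilde K_r(s,t)|\le Cr^{2\mu}l_b(r)^{-i-j}\big\{1+\|r^{-1}\circ(z(s)-z(t))\|\big\}^{-B}.\tag{11}$$

*(b) Let $b,\delta$ be small, let $s,t$ be within $Cb$ of a tangency, and let $|s-t|\ge\delta/2$. For $i+j\ge2\ell$,*

$$|\partial_s^i\partial_t^j\mathbb E\{Y(s)Y(t)\}|\le C\delta^{2\mu}l_b(\delta)^{-i-j}.\tag{12}$$

*(c) For $0<r\le1$,*

$$\|r^\mu g(r^{-1}\circ z)\|_{\mathcal H}\le C\|g\|_{W^{\lceil q\rceil,2}(\mathbb R^d)},\qquad\|r^{2\mu}g(r^{-1}\circ z,r^{-1}\circ z')\|_{\mathcal H\otimes\mathcal H}\le C\|g\|_{W^{\lceil q\rceil,2}(\mathbb R^{2d})}.$$

*Proof.* (a) Write $f=\varphi f+\sum_{r<1}\{\varphi(r\circ\omega)-\varphi(2r\circ\omega)\}f$. By Condition 1 and a change of variables,

$$K(z)=\sum_rr^{2\mu}k_r(r^{-1}\circ z),$$

where the $k_r$ are bounded in the Schwartz space. In particular, $K$ is smooth away from $0$. The derivatives of $r^{-1}\circ z(s)$ of order $k\ge1$ are $O(l_b(r)^{-k})$, because $r^{-1}$, $br^{-\rho}$ and $r^{-\rho/2}$ are at most $1/l_b(r)$. The chain rule gives (11).

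(b) Near a tangency, $\|x(s)-x(t)\|\ge c|s-t|$. Sum (11), using the left inequality in (10) for $r\ge\delta$, and the right inequality with large $B$ for $r<\delta$. The mean contributes $O(1)$, which is smaller.

(c) The squared norm $\|g\|_{\mathcal H}^2$ is a constant times $\int|\hat g|^2/f$. Use $1/f(\omega)\le Cr^{-q}(1+\|r\circ\omega\|)^q$ and change variables. □

Write $U(t)=\Lambda_tY$. The functional $\Lambda_t$ has weights $O(n^\ell)$, uses sites in an interval $I_t\ni t$ of length $O(1/n)$, and is exact on polynomials of degree less than $M$. By Taylor's theorem,

$$|\Lambda_tg|\le C\min\Big\{n^\ell\sup_{I_t}|g|,\ \sup_{I_t}|g^{(\ell)}|\Big\},\qquad|\Lambda_tg-g^{(\ell)}(t)|\le Cn^{\ell-M}\sup_{I_t}|g^{(M)}|.\tag{13}$$

Let $S_j^\circ$ be (7) with $U(s)U(t)$ replaced by its expectation, the range of $p$ being unchanged.

**Lemma 3.** *With probability $1-O(n^{-2})$, the following holds for all triples in $\mathcal T_n$. If the boxes in (7) lie in $\{|s-t_*|,|t-t_*|\le b\}$, where $1/n\le b\le c$, then*

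$$|S_j-S_j^\circ|\le L_nT^4w^{-j}n^{2\ell-1}r_b^{2\mu}.\tag{14}$$

*Proof.* Let $\Gamma$ be the operator on $L^2[t_*-b,t_*+b]$ with kernel $\mathbb E\{U(s)U(t)\}$. We claim that

$$\|\Gamma\|\le C(\log n)\,n^{2\ell-1}r_b^{2\mu}.\tag{15}$$

Consider a set $\{b'/2\le|t-t_*|\le b'\}$, where $nb'$ exceeds a large constant. On each of its two components, enlarged by the intervals $I_t$, the function $y$ is monotone and $|y'|\asymp b'$. Maximize the last factor of (11) over $I_s\times I_t$ and integrate in $t$. The result is at most

$$C\{\min(r,r^\rho/b',b')+1/n\}\le C\{l_{b'}(r)+1/n\}.$$

By (13), Schur's test and (10), the block of $\Gamma$ on this set has norm at most

$$C+C\sum_rr^{2\mu}\min\{n,1/l_{b'}(r)\}^{2\ell}\{l_{b'}(r)+1/n\}\le Cn^{2\ell-1}r_{b'}^{2\mu}.$$

The same bound holds on the remaining central interval, whose length is $O(1/n)$. The norm of a positive operator is at most the sum of the norms of its diagonal blocks. There are $O(\log n)$ blocks, so (15) follows.

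For a nonrandom $g$ supported in the square, $\iint U(s)U(t)g\,ds\,dt$ is a Gaussian polynomial of degree two with standard deviation at most $C\|\Gamma\|\|g\|_{L^2}$. Such a variable has exponential tails on the scale of its standard deviation [10, Chapter 6]. Over all possible values of $\hat t$, only $n^C$ functions $\partial_v^j\psi_{p,k}$ occur. A union bound therefore costs a factor $C\log n$. Finally, each sum in (7) has at most $CT^4$ terms, and

$$\|\partial_v^j\psi_{p,k}\|_{L^2}\le CT^{j/J}w^{-j}\le CT^2w^{-j}.\tag{16}$$

The triangle inequality gives (14). □

## Appendix B: Proofs of Propositions 1 and 2

### Proof of Proposition 1

Substituting $u=r^{2\rho}$ in (1) gives

$$f(\omega)=\frac{2\rho}{\pi^{d/2}\Gamma(\nu)}\int_0^\infty r^q\exp(-\|r\circ\omega\|^2-r^{2\rho})\,\frac{dr}r.$$

The lower bound comes from $r\le(1+|\omega|_\rho)^{-1}$. Define $f_0$ by deleting $r^{2\rho}$ from the exponent, and let $f_k=0$ for $k\ge1$. The remaining bounds follow by differentiating under the integral and using $1-\exp(-r^{2\rho})\le r^{\rho/2}$. □

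### Proof of Proposition 2

*Step 1: a regularized Fourier transform.* Suppose that $|\partial^ag|\le C_a|\omega|_\rho^{-q-[a]}(1+|\omega|_\rho^{-\rho/2})$ for all $a$. Define

$$\mathcal Fg(z)=\int\Big\{\exp(\mathrm i\omega\cdot z)-\varphi(\omega)\sum_{k<A_0}\frac{(\mathrm i\omega\cdot z)^k}{k!}\Big\}g(\omega)\,d\omega.$$

We claim that, for $c\le\|x\|\le C$,

$$|\partial_x^a\partial_y^j\mathcal Fg(x,y)|\le C(1+|y|)^{A_0-j}.\tag{17}$$

By the decomposition in Lemma 2(a), the Fourier transform of $(1-\varphi)g$ and its derivatives decay rapidly on this set. Consider the part carrying the factor $\varphi$.

If $j\le A_0$, the differentiated Taylor remainder is $O\{|\omega|_\rho^{A_0}(1+|y|)^{A_0-j}\}$. This is integrable against $|\varphi g|$, since $A_0>2\mu+\rho/2$.

If $j>A_0$, the polynomial disappears. A dyadic decomposition near $\omega=0$ then gives the bound

$$C\sum_{r=1,2,4,\dots}r^{2\mu+\rho/2-\rho j}(1+|y|/r^\rho)^{A_0-j}\le C(1+|y|)^{A_0-j}.$$

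This proves (17).

Put $G_k=\mathcal Ff_k$. The covariance function $\delta^{-2\mu}K(\delta\circ z)$ has spectral density $\delta^{-q}f(\delta^{-1}\circ\omega)$. Condition 1 therefore gives

$$\delta^{-2\mu}K(\delta\circ z)=\sum_k\delta^kG_k(z)+\delta^{\rho/2}\mathcal Fg_\delta(z)+P_\delta(z),\tag{18}$$

where $\mathcal Fg_\delta$ satisfies (17) uniformly in $\delta$, and $P_\delta$ is a polynomial of degree less than $A_0$ with coefficients $O(\delta^{-2\mu})$.

The contribution of $P_\delta$ to $\mathbb E\{Y(s)Y(t)\}$ has all $(s,t)$-derivatives $O(\delta^{-\rho A_0})$, and so does $m(s)m(t)$. Together they contribute to $\partial_\tau^i\partial_u^jR_\delta$ at most

$$C\delta^{-2\mu-\rho A_0}h^{2\ell}e^j\le C\delta^{\rho/2}(1+|u|)^{-j}.$$

Since $\theta\le\rho/2$, they can be included in the remainder of (4).

*Step 2: the expansion.* By the definition of $\zeta$, there are smooth functions $\mathsf a,\mathsf b,\mathsf s$ of $(v-\zeta(\Delta),\Delta)=(eu,\delta\tau)$ such that

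$$z(s)-z(t)=\delta\circ(\tau\mathsf a,\tau u\mathsf b),\qquad\sigma(s)\sigma(t)=\mathsf s.$$

Their values at the origin are $\mathsf a_0=x'(t_*)$, $\mathsf b_0=y''(t_*)$ and $\mathsf s_0=\sigma(t_*)^2$. For small $c_1$ and $\delta$, both $\|\mathsf a\|$ and $|\mathsf b|$ are bounded below. Regard $e$ and $\delta$ as independent variables, and put

$$\mathcal G(u,\tau;e,\delta)=\mathsf s\sum_k\delta^kG_k(\tau\mathsf a,\tau u\mathsf b).$$

On the domain, $e\le C/(1+|u|)$. Hence (17) and the chain rule show that $\partial_e^i\partial_\delta^{i'}\mathcal G$ is bounded in $\mathcal S^{A_0+i}$. Similarly, the term $\delta^{\rho/2}\mathcal Fg_\delta$ contributes $O(\delta^{\rho/2})$ in $\mathcal S^{A_0}$.

Up to the errors already listed, $R_\delta=\mathcal D^\ell\mathcal G$, where

$$\mathcal D=h^2\partial_s\partial_t=\frac14\Big(\frac he\Big)^2\partial_u^2-\Big(\frac h\delta\,\partial_\tau-\frac he\,\zeta'(\delta\tau)\,\partial_u\Big)^2.$$

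If $\rho\ne2$, replace the ratio $h/\bar h$ in $\mathcal D$ by zero, and replace the smaller of $e,\delta$ in $\mathcal G$ by zero. As $h\le h/\bar h=\delta^{2\theta}$, the error is $O(\delta^{2\theta})$ in $\mathcal S^{A_0+1}$. What remains is

$$(-\partial_\tau^2)^\ell\mathcal G(u,\tau;\bar h,0)\quad\text{if }\rho<2,\qquad\{\tfrac14-\zeta'(\bar h\tau)^2\}^\ell\partial_u^{2\ell}\mathcal G(u,\tau;0,\bar h)\quad\text{if }\rho>2.$$

Taylor expansion in $\bar h$, together with $\bar h^N\le\delta^\theta$, proves (4).

If $\rho=2$, then $e=\delta$ and $\zeta'(\delta\tau)=O(\delta)$. So $R_\delta=\Phi_0+O(\delta)$ in $\mathcal S^A$, and we take $\Phi_k=0$ for $k\ge1$. In all cases,

$$\Phi_0=\mathsf s_0\,\mathcal D_0^\ell\{G_0(\tau\mathsf a_0,\tau u\mathsf b_0)\},\tag{19}$$

where $\mathcal D_0$ equals $-\partial_\tau^2$, $\frac14\partial_u^2-\partial_\tau^2$ or $\frac14\partial_u^2$ according as $\rho<2$, $\rho=2$ or $\rho>2$.

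*Step 3: injectivity.* Let $g$ be smooth off $0$ and satisfy $g(r\circ\omega)=r^{-q}g(\omega)$. Let $j>A_0$. We show that

$$\partial_u^j\mathcal D_0^\ell\{\mathcal Fg(\tau\mathsf a_0,\tau u\mathsf b_0)\}\equiv0\quad\Longrightarrow\quad\int\exp(\mathrm i\xi\cdot\mathsf a_0)g(\xi,\eta)\,d\xi=0\quad\forall\eta\ne0.\tag{20}$$

The function $H=\partial_y^j\mathcal Fg$ is the Fourier transform of $(\mathrm i\eta)^jg$, so $H(r\circ z)=r^{2\mu-\rho j}H(z)$. Thus

$$\partial_u^j\{\mathcal Fg(\tau\mathsf a_0,\tau u\mathsf b_0)\}=\tau^\beta\phi(u\tau^{-\kappa}),\qquad\beta=2\mu-\kappa j,\qquad\phi(u)=\mathsf b_0^jH(\mathsf a_0,u\mathsf b_0).$$

By (17), $\phi^{(i)}(u)=O\{(1+|u|)^{-1-i}\}$.

The operator $\mathcal D_0$ is a product of first-order factors. Each factor preserves this form and this decay, with a new $\beta$. Up to a constant, it acts on $\phi$ as

$$\phi\mapsto\phi'\qquad\text{or}\qquad\phi\mapsto\beta\phi-\kappa(u-u_0)\phi',\quad u_0\in\{0,\pm\tfrac12\}.$$

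A null solution is a constant in the first case. In the second, it is a multiple of $|u-u_0|^{\beta/\kappa}$ on each side of $u_0$. If it is bounded and tends to zero at infinity, it must vanish. So the hypothesis of (20) forces $H(\mathsf a_0,\cdot)=0$, and Fourier inversion in $y$ gives the conclusion.

For $g=f_0$, the integral in (20) equals

$$|\eta|^{-2\nu-1}\int\exp(\mathrm i|\eta|^{1/\rho}\xi\cdot\mathsf a_0)f_0(\xi,\operatorname{sgn}\eta)\,d\xi.\tag{21}$$

It is nonzero for small $\eta$, because $f_0>0$. Hence $\partial_u^j\Phi_0$ has the form $\tau^\beta\phi(u\tau^{-\kappa})$ with $\phi\ne0$, and $\Theta_j(0)>0$.

For uniformity, note that $(\nu,\rho,f_0,\mathsf a_0,\mathsf b_0,\mathsf s_0)$ lies in a compact set on which $f_0>0$ and $\mathsf a_0,\mathsf b_0,\mathsf s_0\ne0$. Here $f_0$ carries the topology of $C^\infty_{\rm loc}(\mathbb R^d\setminus\{0\})$. For each of the three choices of $\mathcal D_0$, the quantity $\Theta_j(0)$ is continuous in these data, by (17) and dominated convergence. The injectivity argument for $-\partial_\tau^2$ and $\frac14\partial_u^2$ remains valid at $\rho=2$. Compactness gives $\Theta_j(0)\ge c$. □

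## Appendix C: Proofs of Lemma 1 and Theorem 1

### Proof of Lemma 1

On the groups used by $Q(t)$, we have $|y'|\le b:=|y'(t)|+C(\log n)/n$. By (10) and (11),

$$\mathbb ED_i^2\le Cn^{-2\ell}+C\sum_rr^{2\mu}\min\{1,(nl_b(r))^{-2\ell}\}\le Cr_b^{2\mu}\le L_nr_{|y'(t)|}^{2\mu}.$$

Gaussian tails give the upper bound in (5).

Tangencies are separated by a constant, by Condition 2. So at least a third of these groups lie in an interval on which $y$ is monotone. Distinct retained sites $s,s'$ in that interval satisfy

$$\|z(s)-z(s')\|\ge c/n,\qquad|y(s)-y(s')|\ge c\max\{n^{-2},\ |y'(t)|/(n\log n)\}.$$

The bound $cn^{-2}$ follows from $|y'|+|y''|\ge c$. It implies the last bound unless $|y'(t)|>C(\log n)/n$, in which case $|y'|\ge|y'(t)|/2$ throughout. Therefore

$$|z(s)-z(s')|_\rho\ge r:=r_{|y'(t)|}/L_n.$$

We now use the bump-function argument for local nondeterminism; cf. [13, 14]. Take a fixed smooth $g$ supported in $\{|z|_\rho<1\}$ with $g(0)=1$. The function $g(r^{-1}\circ(z-z(s)))$ equals $1$ at $z(s)$ and vanishes at the other sites of the interval. By Lemma 2(c), its $\mathcal H$-norm is at most $Cr^{-\mu}$. By the Cauchy–Schwarz inequality, the conditional variance of $Y(s)$ given the values at those other sites is at least $cr^{2\mu}$.

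The coefficients of $D_i$ are bounded away from zero, and the groups are disjoint. So each selected $D_i$ has conditional variance at least $cr^{2\mu}$ given the preceding selected ones. Hence

$$\mathbb P\{Q(t)\le r^\mu/\log n\}\le(C/\log n)^{(\log n)/3}.$$

A union bound proves (5).

Some grid point in $I$ is within $1/n$ of a tangency, so (5) gives $Q(\hat t)\le L_nn^{-\nu(\rho\wedge2)}$. It also gives $Q(\hat t)\ge(|y'(\hat t)|/n)^\nu/L_n$. Thus $|y'(\hat t)|\le L_nn^{-(\kappa\wedge1)}$, and Condition 2 yields (6). □

### Proof of Theorem 1

Under (8), the boxes lie within $b=CT^2\bar h=o(1)$ of $t_*$. Since $\delta^\rho=h\bar h$,

$$l_b(\delta)\ge ch/T^2\ge cT/n.$$

In particular $r_b\le\delta$ for large $n$. Also,

$$w^{-j}\le Te^{-j},\qquad\delta^{\beta_j}=\delta^{2\mu}h^{-2\ell}e^{-j}(\delta e)^{1/2},\qquad h/(\delta e)^{1/2}=\delta^\theta.$$

*Random error.* Lemma 3 gives

$$\delta^{-\beta_j}|S_j-S_j^\circ|\le L_nT^5(nh)^{2\ell-1}\delta^\theta.$$

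*Interpolation error.* Write

$$\Lambda_s\otimes\Lambda_t-\partial_s^\ell\otimes\partial_t^\ell=(\Lambda_s-\partial_s^\ell)\otimes\Lambda_t+\partial_s^\ell\otimes(\Lambda_t-\partial_t^\ell).$$

By (12) and (13), on every box

$$|\mathbb E\{U(s)U(t)\}-R|\le C\delta^{2\mu}l_b(\delta)^{-2\ell}\{nl_b(\delta)\}^{\ell-M}\le C\delta^{2\mu}h^{-2\ell}T^{5\ell-M}.$$

A box has area at most $T^2\delta e$. By (16), replacing $\mathbb E\{U(s)U(t)\}$ with $R$ changes $\delta^{-\beta_j}S_j^\circ$ by $O(T^{5\ell+6-M})=O(T^{-J})$.

*Upper bound.* After this replacement, integrate by parts in $v$. Up to sign, the integrals in (7) become coefficients of $\chi(\tau-\frac32)\chi(\varsigma)\partial_v^jR$ in an orthonormal basis of $L^2$ of the box. For every $p$, Bessel's inequality and (4) bound the expression maximized in (7) by

$$\delta^{\beta_j}\big\|\chi(\tau-\tfrac32)\partial_u^jR_\delta\big\|_{L^2}\le\delta^{\beta_j}\{\Theta_j(\bar h)+C\delta^\theta\}.$$

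*Lower bound.* If $\rho\le2$, take $p\equiv\hat t$. If $\rho>2$, take the Taylor polynomial at $0$ of $\tau\mapsto\zeta(\delta\tau)$ of degree $\lceil\rho_+\rceil$, with its coefficients rounded to $n^{-1}\mathbb Z$. This choice is admissible, because

$$|p-\hat t|\le\delta/16+O(\delta^2+n^{-1})\le\delta/8.$$

In both cases $\{p(\tau)-\zeta(\delta\tau)\}/e$ is bounded with all its derivatives. On the box of $p$,

$$u=\{p(\tau)-\zeta(\delta\tau)\}/e+T_1\varsigma,\qquad T_1=wT/e\in[T^{1-1/(4J)},T^{1+1/(4J)}].$$

So $\chi(\varsigma)=1$ for $|u|\le T_1/8$. By the $\mathcal S^A$ bounds, the cutoff loses at most $CT_1^{A-J+1/2}\le CT^{-J/4}$ from the normalized $L^2$ norm.

The derivatives of order $i$ of $\chi(\tau-\frac32)\chi(\varsigma)\partial_u^jR_\delta$ with respect to $(\tau,\varsigma)$ are $O(T_1^i)$. Discarding the frequencies above $T^{1+1/J}$ therefore loses at most $CT_1^{1/2}(T_1/T^{1+1/J})^i$. This is $O(T^{-J})$ for a large fixed $i$. Thus this $p$ gives at least

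$$\delta^{\beta_j}\{\Theta_j(\bar h)-C\delta^\theta-CT^{-J/4}\}.$$

The four estimates together prove (9). □

## Appendix D: Proofs of Theorems 2 and 3

Because $\tilde\rho$ is rounded, all triples used in Section 3.2 belong to a nonrandom set $\mathcal T_n$ of polynomial size. We work on the events of Lemmas 1 and 3 and Theorem 1, with $n$ large.

### Proof of Theorem 2

Condition 2 implies $\sup|y'|\ge c$. By (5), $\max Q$ and $Q(\hat t)$ are within a factor $L_n$ of $n^{-\nu}$ and $n^{-\nu(\rho\wedge2)}$, respectively. This proves the claim for $\tilde\nu$.

Put $w=n^{-1}\log^4n$ and $\delta_*=w^{1/(1\vee\kappa)}$. Since $\rho=(\rho\wedge2)+(1\vee\kappa)-1$, it remains to prove

$$\delta_*/2\le\tilde\delta\le\lambda_n^3\delta_*.\tag{22}$$

Let $\delta$ be in the search range, and put $b=\delta+|\hat t-t_*|$. The boxes lie within $Cb$ of $t_*$. By (5), the maximum of $Q^2$ in $W(\delta)$ is within a factor $L_n$ of $r_b^{2\mu}$. By (6), $b\le L_n\bar h$, and so $l_b(\delta)\ge h/L_n$.

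Suppose $nh\ge\lambda_n^3$. Then $\delta\ge r_b$, and (10) gives $\delta/r_b\le\{nl_b(\delta)\}^2$. By (12), (13), (14) and (16),

$$W(\delta)\le L_n\big[(n\delta)^{-1/2}+(\delta/r_b)^{2\mu}\{nl_b(\delta)\}^{-2\ell}\big]\le L_n(nh)^{-1/2}<1/\lambda_n.$$

Hence either $\tilde\delta=\lambda_n/n$ or $\tilde\delta^{1\vee\kappa}<\lambda_n^3/n$. This proves the upper bound in (22).

The lower bound is immediate if $\delta_*<2\lambda_n/n$. Otherwise $\rho>2$. Let $\delta$ be the power of $2$ in $(\delta_*/2,\delta_*]$, which lies in the search range. Then $h=e\asymp w$, the conditions (8) hold with $T=\log n$, and $\delta^\theta\le L_n\lambda_n^{-1/2}$. Theorem 1 gives

$$S_J\ge c\delta^{\beta_J}=c(\delta e)^{2\nu+1/2}e^{-2\ell-J}.$$

Here $b\asymp\delta$ and $r_b^\mu\asymp(\delta/n)^\nu$. So $W(\delta)\ge1/L_n\ge1/\lambda_n$, and $\tilde\delta\ge\delta$. □

### Proof of Theorem 3

If $\alpha(\tilde\rho)\le3\varepsilon/4$, then $\alpha(\rho)\le\varepsilon$. The error bound of Theorem 2 is then at most $Cn^{-\alpha(\rho)+\varepsilon}$, and it tends to zero.

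Otherwise $\alpha(\rho)\ge2\varepsilon/3$, and $\rho$ and $\tilde\rho$ lie on the same side of $2$. Put

$$\eta_n=n^{-\alpha(\rho)+\varepsilon/2}\le n^{-\varepsilon/6}.$$

Let $e_i,h_i,\bar h_i$ correspond to $\delta_i$. By Theorem 2, both $\delta_i^{\tilde\kappa}/e_i$ and $nh_i/T^4$ lie in $[\lambda_n^{-C},\lambda_n^C]$. Next, $\bar h_i=h_i^{(1\wedge\kappa)/(1\vee\kappa)}\le T^{-3}$ if $\varepsilon$ is small. Also $\bar h_i\ge(T^3/n)^{\kappa\wedge1}$, which exceeds $16|\hat t-t_*|$ by (6). So (8) holds.

Since $\delta_i^\theta=h_i^{\alpha(\rho)}\le T^3n^{-\alpha(\rho)}$ and $T^{-J/4}\le n^{-1/2}$, Theorem 1 gives

$$S_{j,i}=\delta_i^{\beta_j}\Theta_j(\bar h_i)\{1+O(\eta_n)\},\qquad\hat e_i=\delta_i^\kappa\frac{\Theta_J(\bar h_i)}{\Theta_{J+1}(\bar h_i)}\{1+O(\eta_n)\}.\tag{23}$$

In particular $o_i=\Pi(\bar h_i)\{1+O(\eta_n)\}$, where $\Pi(a)=a$ if $\rho>2$, and $\Pi(a)=a\Theta_J(a)/\Theta_{J+1}(a)$ if $\rho<2$. The function $\Pi$ has a smooth inverse near $0$, with uniform bounds. Moreover $\bar h_i^N\le\delta_i^\theta\le\eta_n$. Taylor's theorem therefore gives

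$$\log\Theta_j(\bar h_i)=P_j(o_i)+O(\eta_n),$$

where $P_j$ is a polynomial of degree less than $N$ that does not depend on $i$. The weights $a_i$ annihilate $P_j$.

Uniformly, $o_i/o_0=2^{i(\kappa\wedge1)}+o(1)$, so the numbers $o_0^Na_i$ are bounded. Furthermore, $o_0^N\sum_ia_i\log\delta_i$ differs by $o(1)$ from $(\kappa\wedge1)^{-1}$ times the $N$th divided difference of $\log$ at the points $2^{i(\kappa\wedge1)}$. This is bounded away from zero, since the $N$th derivative of $\log$ does not vanish. Now (23) yields

$$\operatorname{sl}(\hat e_i)=\kappa+O(\eta_n),\qquad\operatorname{sl}(S_{J,i})=\beta_J+O(\eta_n).$$

Hence $|\hat\rho-\rho|+|\hat\mu-\mu|=O(\eta_n)$.

The estimators are bounded, and the exceptional event has probability $O(n^{-2})$. This gives the risk bound. The Borel–Cantelli lemma gives almost sure convergence. □

## Appendix E: Proofs of Theorems 4 and 5

We may take $m=0$ and $\sigma=1$. Let $\Sigma$ be the covariance matrix of $Z$ at distinct sites $z_i$ on the image of the curves under $F$. For a matrix $D$, let $\|D\|_*=\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.

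**Lemma 4.** *In the setting of Theorem 4, $\|\partial_\rho\Sigma\|_*\le Cn^{\alpha(\rho)}\log^2n$, locally uniformly in $\rho>1$. In the setting of Theorem 5, $\|\partial_\rho\Sigma\|_*\le C$ for all finite sets of sites, locally uniformly in $\rho>4/3$.*

*Proof.* Let $k(z)=\|x\|^2\exp(-\|z\|^2/4)$. Let $D_r$ be the matrix with entries $r^{2\mu}k(r^{-1}\circ(z_i-z_j))$. Differentiating (1) and then substituting $u=r^{2\rho}$ gives

$$\partial_\rho\Sigma=\frac1{\Gamma(\nu)}\int_0^\infty\log(1/r)\exp(-r^{2\rho})\,D_r\,\frac{dr}r.\tag{24}$$

If $g\in\mathcal H\otimes\mathcal H$ and $g(z_i,z_j)=D_{ij}$, then $\|D\|_*\le\|g\|_{\mathcal H\otimes\mathcal H}$. Indeed, $\|D\|_*$ is the norm of the projection of $g$ onto the span of the functions $K(\cdot-z_i)\otimes K(\cdot-z_j)$. Using a fixed cutoff, this gives $\|D_r\|_*\le Cr^{2\mu}$ for $r$ bounded away from zero. So only small $r$ matter.

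Map the curves and the sites by $z\mapsto r^{-1}\circ z$. Take a smooth partition of unity made of the translates of one compactly supported function by $a\in\mathbb Z^d$. A *cell* is the support of one of these functions, provided it contains a site.

For each pair of cells, choose a smooth $g_{aa'}(z,z')$ that agrees with $k(z-z')$ at their pairs of sites. Glue these functions with the partition of unity. Lemma 2(c) gives

$$\|D_r\|_*^2\le C\sum_{a,a'}\|g_{aa'}\|^2,\tag{25}$$

where $\|g_{aa'}\|$ is the $C^{\lceil q\rceil}$ norm on the product of the two cells. The default choice $g_{aa'}=k(z-z')$ has $\|g_{aa'}\|^2\le C\exp(-\|a-a'\|)$.

Let $\varrho(t)$ be the parameter distance to the nearest tangency, truncated at $1$, with $\varrho=1$ if there is none. Then $|y'|\asymp\varrho$. Call the components of the curves, with the tangencies removed, *arms*. Put $t_r=C_1(r\vee r^\kappa)$ with $C_1$ large. A cell is *central* if it contains a site with $\varrho\le t_r$.

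Because the curves are embedded and disjoint, points $s,t$ on different arms are at rescaled distance at least $c\{\varrho(s)+\varrho(t)\}/r$. So the sites of a noncentral cell lie on one arm. Along that arm, a bounded change in the rescaled coordinate $y$ changes $\varrho$ by $O(r^\rho/\varrho)$. This is at most $\varrho/2$, since $t_r^2\ge C_1^2r^\rho$. Let $\varrho_a$ be the value of $\varrho$ at one site of the cell. We bound three parts of (25).

*(i) Pairs containing a central cell.* Use the default choice. The contribution is at most a constant times the number of central cells. The rescaled length of $\{\varrho\le t_r\}$ bounds this number by

$$C(t_r/r+t_r^2/r^\rho)\le Cr^{-2\theta}.$$

For separated sites and $\rho\ge2$, the number is also at most $C(1+nr)$. Without tangencies it is zero.

*(ii) Noncentral cells on different arms.* Use the default choice. Since $\|a-a'\|\ge c\varrho_a/r-C$, the contribution is at most $C\sum_a\exp(-c\varrho_a/r)$.

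To estimate such sums, write a rescaled arm as a graph $x=\mathsf x(y)$, extending arcs slightly beyond their endpoints. Where $\varrho\ge t_r/2$, we have, for $j\ge1$,

$$\|\mathsf x^{(j)}\|\le Cr^{\rho j-1}\varrho^{1-2j}\le Cr^\kappa/\varrho\le C.\tag{26}$$

So each unit interval of $y$ on the arm accounts for boundedly many noncentral cells. Sums over these cells are therefore bounded by integrals against $C\varrho\,r^{-\rho}dt$. The present contribution is at most

$$Cr^{-\rho}\int\varrho\exp(-c\varrho/r)\,dt\le Cr^{2-\rho}.$$

For separated sites, summing over the sites instead gives the bound $C(1+nr)$. Without tangencies, the contribution is $O\{\exp(-c/r)\}$.

*(iii) Noncentral cells on the same arm.* For $z_1=(x_1,y_1)$ and $z_2=(x_2,y_2)$, choose

$$g_{aa'}(z_1,z_2)=\|\mathsf x(y_1)-\mathsf x(y_2)\|^2\exp(-\|z_1-z_2\|^2/4).$$

On a segment of an arm, $\varrho$ is smallest at an end. So (26) gives

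$$\|g_{aa'}\|^2\le C\{r^\kappa/(\varrho_a\wedge\varrho_{a'})\}^4\exp(-\|a-a'\|).$$

The contribution is at most

$$Cr^{3\rho-4}\int_{\varrho\ge t_r/2}\varrho^{-3}\,dt.$$

Without tangencies this is $O(r^{3\rho-4})$. With tangencies it is $O(r^{3\rho-4}t_r^{-2})$, which is $O(r^{\rho-2})$ for $\rho\le2$ and $O(1)$ for $\rho\ge2$.

In the setting of Theorem 5, we have shown that $\|D_r\|_*^2\le Cr^{3\rho-4}$. So (24) is bounded in norm for $\rho>4/3$.

In the setting of Theorem 4, we have shown that

$$\|D_r\|_*^2\le\begin{cases}Cr^{\rho-2},&\rho\le2,\\ C\min\{r^{2-\rho},1+nr\},&\rho\ge2.\end{cases}$$

For $r\ge1/n$, both bounds are at most $Cn^{2\alpha(\rho)}$.

For $r<1/n$, use $k(0)=0$. We may take $g_{aa'}=0$ unless the two cells contain distinct sites, and then $\|a-a'\|\ge c/(nr)-C$. Using half of the exponential decay in $\|a-a'\|$ in (i) to (iii), we obtain

$$\|D_r\|_*^2\le Cn^{2\alpha(\rho)}(nr)^{-1}\exp\{-c/(nr)\}.$$

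Integration in (24) proves the lemma. □

The Fisher information for $\rho$ is $\frac12\|\partial_\rho\Sigma\|_*^2$. The $L^1$ norm of the $\rho$-derivative of the density is at most the square root of this quantity. Hence the laws of the observations satisfy

$$\|\mathbb P_{\rho_1}-\mathbb P_{\rho_0}\|_{\rm TV}\le\int_{\rho_0}^{\rho_1}\|\partial_\rho\Sigma\|_*\,d\rho.\tag{27}$$

### Proof of Theorem 4

Since $\alpha$ is Lipschitz, $n^{\alpha(\rho)}\le Cn^{\alpha(\rho_0)}$ on $[\rho_0,\rho_0+\varepsilon_n]$. For small $c_0$, Lemma 4 and (27) bound the total variation distance by $1/2$. For any estimator, the two probabilities of an error of at least $\varepsilon_n/2$ then sum to at least $1/2$. So one of the two risks is at least $\varepsilon_n/8$. □

### Proof of Theorem 5

By Lemma 4 and (27), all finite-dimensional laws for two sufficiently close values of $\rho>4/3$ are within total variation distance $1/2$. The same bound holds for the full laws, since cylinder sets form a generating algebra. By the Feldman–Hájek theorem, two Gaussian laws are either equivalent or orthogonal [3]. So these laws are equivalent. Any two values in $(4/3,\infty)$ are joined by finitely many such steps. A consistent estimator would make the laws orthogonal, so none exists. □

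## Appendix F: Proof of Theorem 6

(a) The laws are equivalent, by the Feldman–Hájek theorem. Both models belong to one class $\mathcal P$. Use equally spaced sites. By Theorem 2, $(\tilde\nu,\tilde\rho)$ converges almost surely to the true value under each law. Hence $\nu_1=\nu_2$ and $\rho_1=\rho_2$.

By (6) and equivalence, $\hat t$ almost surely approaches the tangency sets of both models. They therefore share a tangency $t_*$. Both families of layers are then parallel to $\gamma'(t_*)$, so $O_1=\pm O_2$. Spectral densities are even, so we may assume $O_1=O_2$.

We next show that the two models have the same $\Phi_0$. Fix $(u_0,\tau_0)\in\mathbb R\times(1,2)$. Let $(s_\delta,t_\delta)$ be the point with these coordinates at scale $\delta$. Let $\phi$ be a smooth probability density supported in $[-\epsilon,\epsilon]$, with $\epsilon$ small. Put

$$V_\delta=\delta^{-\mu}\int\phi^{(\ell)}(a)\,Y(s_\delta+ha)\,da,$$

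and define $V_\delta^*$ in the same way using $t_\delta$. After integration by parts, $\operatorname{Cov}(V_\delta,V_\delta^*)$ is an average of $R_\delta$ over an $O(\epsilon)$-neighborhood of $(u_0,\tau_0)$.

Apply (11) with $b=C\bar h$, for which $l_b(\delta)\ge ch$. It gives

$$\operatorname{Var}V_\delta\le C\delta^{-2\mu}\sum_rr^{2\mu}\min\{1,(h/l_b(r))^{2\ell}\}\le C,$$

and likewise for $V_\delta^*$. If $\gamma(t)\ne\gamma(t_*)$, the smoothness of $K$ away from $0$ gives

$$\operatorname{Cov}\{V_\delta,Y(t)\}=O(\delta^{-\mu}h^\ell)\to0.$$

These variables $Y(t)$ span a dense subspace of the Gaussian Hilbert space of the observations. So $V_\delta\to0$ weakly in that space.

For equivalent centered Gaussian laws, the difference of the covariance forms is represented on this space by a Hilbert–Schmidt operator [3]. Such an operator is compact. Hence the difference between the two values of $\operatorname{Cov}(V_\delta,V_\delta^*)$ tends to zero. Let $\delta\to0$ and then $\epsilon\to0$. By Proposition 2, the two functions $\Phi_0$ agree.

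Let $g$ be the difference of the two leading densities $f_0$. By (19), (20) and the scaling used in (21), the Fourier transforms of $g(\cdot,1)$ and $g(\cdot,-1)$ vanish on a half-line. These are real integrable functions of one variable, so they are zero. Homogeneity and continuity give $g=0$. Since $f/f_0\to1$ for each model, (a) follows.

(b) We include the argument for Stein's criterion [16]. Let $f^{(i)}$ be the spectral density of $X_i$. By (a), continuity and positivity, $f^{(1)}\asymp f^{(2)}$. The two models thus induce equivalent norms on the closed linear span of the field over $D$.

Suppose $V_n=\sum_jc_{nj}X(\mathbf q_{nj})$, with $\mathbf q_{nj}\in D$, tends weakly to zero in this span. Put $v_n(\omega)=\sum_jc_{nj}\exp(\mathrm i\omega\cdot\mathbf q_{nj})$. On $D$, the function $\mathbf p\mapsto\exp(\mathrm i\omega\cdot\mathbf p)$ agrees with a smooth compactly supported function. By Lemma 2(c), the reproducing kernel norm of that function is locally bounded in $\omega$. Hence $v_n$ is locally uniformly bounded and tends to zero pointwise. Together with (a), this gives

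$$\operatorname{Var}_2V_n-\operatorname{Var}_1V_n=\int|v_n|^2(f^{(2)}-f^{(1)})\to0.$$

Take any sequence of prediction sites. Let $\mathcal E_{i,n}$ be the error of the predictor that uses the weights of model $i$. Under model $i$ it is orthogonal to the first $n$ observations. As the sites are dense, it tends weakly to zero after normalization to unit variance. Thus $\operatorname{Var}_1\mathcal E_{i,n}/\operatorname{Var}_2\mathcal E_{i,n}\to1$ for $i=1,2$. Optimality under each model now gives

$$1\le\frac{\operatorname{Var}_1\mathcal E_{2,n}}{\operatorname{Var}_1\mathcal E_{1,n}}=\{1+o(1)\}\frac{\operatorname{Var}_2\mathcal E_{2,n}}{\operatorname{Var}_2\mathcal E_{1,n}}\le1+o(1).$$

The prediction sites were arbitrary, so the convergence is uniform. For necessary and sufficient conditions of this kind, see [5]. □
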